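# Cyclic Regulatory Network Identification by Counting Families

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Different regulatory networks can produce the same distribution of gene expression. Logsdon and Mezey showed that one non-pleiotropic perturbation per gene removes nearly all of this ambiguity: an acyclic network is determined uniquely, and a cyclic network is determined up to reversal of cycles. Their proof studies the orthogonal transformations between equivalent parameter matrices.

**Results:** We prove the theorem by reading the non-zero entries of a single precision matrix in two ways and applying the pigeonhole principle. The proof needs no orthogonal transformation and no argument about generic parameters. It gives the exact equivalence class, allows arbitrary additional pleiotropic loci, and places no perturbation assumption on the competing network. It also shows that genes which regulate no other gene need not be perturbed.

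## 1 INTRODUCTION

Directed graphs are a standard language for gene regulation, but expression data alone seldom determine the direction of an edge. Genetic variation helps, because a locus that acts directly on one gene distinguishes the equation of that gene from all the others. The main theorem of Logsdon and Mezey (2010a, Theorem 2; see also 2010b) makes this precise for linear Gaussian models. Suppose every expression phenotype has a locus that acts directly on it alone. Then an acyclic network is equivalent to no other network, cyclic or acyclic. A cyclic network has finitely many equivalent alternatives, each containing a reversed cycle.

Earlier arguments for conclusions of this type follow two routes. The first uses orthogonal matrices. Logsdon and Mezey relate equivalent parameter matrices by an orthogonal matrix and then show that it is a signed permutation. For Gaussian networks without conditioning variables, Ghassami *et al.* (2020, Proposition 5) derive a related criterion from an analysis of Givens rotations. The second route assumes non-Gaussian errors and obtains the permutation from independent component analysis or the Darmois–Skitovich theorem (Lacerda *et al.*, 2008; Drton *et al.*, 2025, Theorem 3.5). In the narrower setting where both networks are acyclic and the perturbation targets are known, a separation argument suffices (Oates *et al.*, 2016).

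In this paper, we obtain the permutation by counting. The ingredients have precedents. Cycle reversal goes back to Richardson (1996), and its description by admissible permutations is taken from Lacerda *et al.* (2008). Equation (5) below is essentially the identity that Logsdon and Mezey use for network recovery once their main theorem is proved. Identifying overlapping sets through members that belong to only one of them is familiar from latent factor models, as the unique child or pure child condition (Kim and Zhou, 2023, 2026; Jiang and Aragam, 2023). Our contribution is to show that this device, applied to one matrix, replaces the analysis of transformations altogether. No result from these papers is used in the proofs.

## 2 THE NETWORK MODEL

A *network* $G$ is a directed graph on phenotypes $y_1,\dots,y_p$ and loci $x_1,\dots,x_m$, without self-loops, in which every edge ends at a phenotype. Directed cycles are allowed, including those of length two. The *family* of $y_j$ consists of $y_j$ and its parents:

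$$F_j=\{y_j\}\cup pa(y_j).$$

Specifying a network is the same as specifying $p$ sets of nodes $F_1,\dots,F_p$ with $y_j\in F_j$.

The model of Logsdon and Mezey (2010a) is

$$\mathbf{Y\Lambda}=\mathbf{XB}+\mathbf{E}, \tag{1}$$

where $\mathbf\Lambda$ is invertible with unit diagonal, and the rows of $\mathbf E$ are independent $N(\mathbf 0,\mathbf R)$ vectors with $\mathbf R$ diagonal and positive definite. The edges of $G$ are the non-zero off-diagonal entries of $\mathbf\Lambda$ and the non-zero entries of $\mathbf B$. The parameters are collected in the matrix

$$\mathbf\Gamma=\begin{bmatrix}\mathbf\Lambda\\ \mathbf B\end{bmatrix}\mathbf R^{-1/2}, \tag{2}$$

whose rows are indexed by the nodes. Thus a *parameterization* of $G$ is a $(p+m)\times p$ matrix whose $j$th column is non-zero exactly on $F_j$, and whose upper $p\times p$ block is invertible with positive diagonal.

## 3 LIKELIHOOD AND EQUIVALENCE

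The likelihood depends on the parameters through the full precision matrix $\mathbf\Sigma=\mathbf{\Gamma\Gamma}^T$, with entries

$$\Sigma_{uv}=\sum_{j=1}^p\Gamma_{uj}\Gamma_{vj}. \tag{3}$$

We use the same notion of equivalence as Logsdon and Mezey.

**Definition of equivalence:** Two networks on the same nodes are *equivalent* if their parameterizations produce the same set of matrices $\mathbf\Sigma$.

The $j$th term of Equation (3) is non-zero exactly when $u,v\in F_j$. Call a parameterization *cancellation-free* if $\Sigma_{uv}\ne0$ exactly when some family contains both $u$ and $v$. Every network has such a parameterization. Take $\mathbf R=\mathbf I$ and set the entry for every edge to $1/p$. Then $\mathbf\Lambda$ is strictly diagonally dominant, hence invertible, and no term of Equation (3) is negative.

**Definition of cycle reversal:** A permutation $\pi$ of $\{1,\dots,p\}$ is *admissible* for $G$ if $y_{\pi(i)}\in F_i$ for every $i$. In that case $G^\pi$ is the network with families

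$$F^\pi_{\pi(i)}=F_i. \tag{4}$$

Admissibility says that $y_{\pi(i)}\to y_i$ is an edge of $G$ whenever $\pi(i)\ne i$. Writing $\pi$ as a product of disjoint cycles therefore matches the admissible permutations one-to-one with the sets of node-disjoint directed cycles of $G$. The identity corresponds to the empty set. In $G^\pi$, each edge $y_{\pi(i)}\to y_i$ of these cycles becomes $y_i\to y_{\pi(i)}$, and the other parents of $y_i$ pass to $y_{\pi(i)}$. For a cycle of length two, this keeps the two edges and exchanges the remaining parents.

## 4 SUFFICIENT PERTURBATIONS

Theorem 1 determines the equivalence class and contains the main theorem of Logsdon and Mezey. Theorem 2 recovers the class and its parameters from $\mathbf\Sigma$. A final Corollary treats perturbations with known targets.

Call nodes $s_1,\dots,s_p$ a *sufficient set* for $G$ if each $s_i$ belongs to $F_i$ and to no other family. Logsdon and Mezey assume that $p$ rows of $\mathbf B$ form an invertible diagonal matrix after a signed permutation of columns. These rows have one non-zero entry each, in distinct columns, so the corresponding loci, suitably numbered, are a sufficient set. Our definition also permits $s_i=y_i$ when $y_i$ has no children.

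**Theorem 1:** Let $G$ have a sufficient set. For any network $G'$ on the same nodes, the following are equivalent:

(a) $G'$ is equivalent to $G$.

(b) Some cancellation-free parameterization $\mathbf\Gamma'$ of $G'$ gives the same $\mathbf\Sigma$ as some parameterization $\mathbf\Gamma$ of $G$.

(c) $G'=G^\pi$ for an admissible permutation $\pi$.

Consequently, 1) if $G$ is acyclic, no other network is equivalent to it, and 2) if $G$ is cyclic, it has finitely many equivalent alternatives, exactly one for each non-empty set of node-disjoint directed cycles, obtained by reversing those cycles.

**Proof:** (a) implies (b) because $G'$ has a cancellation-free parameterization.

Assume (b), and write $F'_j$ for the families of $G'$. We locate the non-zero entries of column $s_i$ of $\mathbf\Sigma$ in two ways. Row $s_i$ of $\mathbf\Gamma$ has its only non-zero entry in column $i$, so

$$\Sigma_{v s_i}=\Gamma_{vi}\,\Gamma_{s_i i}, \tag{5}$$

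which is non-zero exactly when $v\in F_i$. Computed from $\mathbf\Gamma'$, the same entry is non-zero exactly when $v$ and $s_i$ share a family of $G'$. Hence

$$F_i=\bigcup_{j:\ s_i\in F'_j}F'_j\qquad(i=1,\dots,p). \tag{6}$$

Each union has at least one term, since $F_i$ is non-empty. No index $j$ occurs in the unions for two different values $i$ and $k$, since that would give $s_k\in F'_j\subseteq F_i$. There are $p$ unions and only $p$ indices, so each union has exactly one term, and $F_i=F'_{\pi(i)}$ for a permutation $\pi$. This permutation is admissible because $y_{\pi(i)}\in F'_{\pi(i)}=F_i$. This proves (c).

Assume (c), and take any parameterization $\mathbf\Gamma$ of $G$. Move column $i$ to position $\pi(i)$ and multiply it by the sign of its entry in row $y_{\pi(i)}$, which is non-zero by admissibility. The result parameterizes $G^\pi$, and the sum in Equation (3) is unchanged. The same construction leads back from $G^\pi$ to $G$, since $y_i\in F^\pi_{\pi(i)}$ makes $\pi^{-1}$ admissible for $G^\pi$. This proves (a).

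Finally, different admissible permutations give different networks, because $F^\pi_{\pi(i)}$ is the only family of $G^\pi$ that contains $s_i$. Statements 1) and 2) follow from the correspondence between admissible permutations and sets of disjoint cycles. ∎

Equation (5) also gives the recovery result of Logsdon and Mezey (2010a, Theorem 3), and shows that there are only finitely many equivalent models at the level of parameters. Let $\mathbf M$ be the submatrix of $\mathbf\Sigma$ with rows $y_1,\dots,y_p$ and columns $s_1,\dots,s_p$. When the $s_i$ are loci, $\mathbf M$ lies in the phenotype–locus block $\mathbf\Sigma_{yx}$.

**Theorem 2:** Let $G$ have a sufficient set, let $\mathbf\Gamma$ be any parameterization of $G$, and put $\mathbf\Sigma=\mathbf{\Gamma\Gamma}^T$.

1) The networks equivalent to $G$ correspond one-to-one with the orderings of the columns of $\mathbf M$ that leave no zero on the diagonal. The non-zero off-diagonal entries of the reordered matrix are the edges among phenotypes.

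2) Each of these networks has exactly one parameterization that gives $\mathbf\Sigma$, and it is a signed column permutation of $\mathbf\Gamma$.

**Proof:** By Equation (5), column $i$ of $\mathbf M$ is non-zero exactly on the phenotypes in $F_i$. Moving each column $i$ to position $\pi(i)$ therefore leaves no zero on the diagonal exactly when $\pi$ is admissible. The resulting pattern is that of $G^\pi$ on the phenotypes, so Theorem 1 gives 1).

Equation (5) also gives $\Sigma_{s_is_i}=\Gamma_{s_ii}^2$. Column $i$ of $\mathbf\Gamma$ is thus column $s_i$ of $\mathbf\Sigma$ divided by $\pm\sqrt{\Sigma_{s_is_i}}$, and the condition $\Gamma_{y_ii}>0$ fixes the sign. So a network with a sufficient set has at most one parameterization giving $\mathbf\Sigma$. Each $G^\pi$ has a sufficient set, namely the $s_i$ renumbered. The signed column permutation constructed in Theorem 1 is therefore its only such parameterization. ∎

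**Corollary:** Let $s_1,\dots,s_p$ be a sufficient set of loci for $G$. Then $G$ is the only network in its equivalence class in which $s_i\to y_i$ for every $i$.

**Proof:** The only child of $s_i$ in $G^\pi$ is $y_{\pi(i)}$, so $\pi$ must be the identity. ∎

## 5 DISCUSSION

The original proof reaches the permutation in four steps. It takes a matrix $\mathbf A$ with $\mathbf\Gamma'=\mathbf{\Gamma A}$. It proves in a separate theorem that $\mathbf A$ is orthogonal. It expresses $\mathbf A$ through two invertible perturbation blocks. It then varies the free parameters of the second block to argue that $\mathbf A$ is a signed permutation. Here, Equation (6) and the count that follows it replace all four steps. The count is the combinatorial content of the last step, and the first three are unnecessary. Both proofs finish by reading cycles from a permutation that leaves no zero on the diagonal.

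The shorter argument also uses less of the hypothesis. Equivalence compares all parameterizations in both directions, while condition (b) asks for one matrix in one direction. The parameterization of $G$ in (b) is unrestricted, but the condition on $\mathbf\Gamma'$ cannot be dropped. For example, let $G$ consist of $x_1\to y_1$ and $x_2\to y_2$, with $\mathbf\Lambda=\mathbf B=\mathbf R=\mathbf I$. Multiplying $\mathbf\Gamma$ on the right by a rotation through $45^\circ$ preserves $\mathbf\Sigma$ and gives a parameterization of the network with every possible edge. This is an unfaithful coincidence of the kind Logsdon and Mezey mention, and the two networks are not equivalent.

We have followed Logsdon and Mezey in requiring edge weights to be non-zero. If zero weights are allowed, as in Ghassami *et al.* (2020), then (a) still implies (c). Applying the definition of equivalence to a cancellation-free parameterization of each network shows that two nodes share a family in $G$ exactly when they share one in $G'$. Taking one of the nodes to be $s_i$ gives Equation (6), and the count is unchanged.

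## 6 CONCLUSION

A sufficient set displays each of the $p$ families of a network as the non-zero pattern of a column of the precision matrix. An equivalent network has only $p$ families with which to produce these patterns, so it must have the same families. It can differ only in which phenotype heads each family, and such a reassignment is a reversal of disjoint cycles.
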